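\documentclass[12pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The Price of Structure Preservation in Box-Constrained Fractional Differential Equation Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper, we determine how fast box-constrained optimal control problems can be solved by methods whose linear algebra does not depend on the active set. This independence is what allows the Alternating Direction Method of Multipliers (ADMM) to retain the Toeplitz structure of discretized Fractional Differential Equations (FDEs). Our methods know the Hessian and may apply arbitrary dense matrices at no cost. We count only rounds of projections onto the box. For space-time fractional diffusion, with balanced steps $h_t^\alpha\asymp h_x^\beta$ and regularization parameter $\gamma$, we prove that the optimal worst-case number of rounds for reducing the error by a factor $\epsilon$ is of order $\sqrt{\kappa}\log(1/\epsilon)$, for $\epsilon$ down to any fixed negative power of $\kappa$. Here $\kappa\asymp1+\gamma h_x^{-2\beta}$ for state constraints, and $\kappa\asymp(\gamma+h_x^{2\beta})^{-1}$ for control constraints. Hence no preconditioner, penalty schedule, or momentum term makes such a method mesh-independent in the first case, or robust in $\gamma$ in the second. For control constraints and any compact solution operator, we identify the best possible convergence factor in the fine-mesh limit exactly. Finally, for state constraints on $N$ grid points, we show that the exponent of $h_x$ does not improve even if the best of $2^{N^{o(1)}}$ polynomially stable methods is chosen with hindsight for each instance.
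\end{abstract}

\section{Introduction}

Optimization problems constrained by partial or fractional differential equations lead to very large, highly structured linear systems. Without inequality constraints, this structure often yields solvers that are robust with respect to both the mesh size and the regularization parameter (e.g.\ \cite{PW}). Bounds on the state or the control complicate matters. Interior point and active-set methods (e.g.\ \cite{PG,PST}) modify the system matrix at every iteration, in a way that depends on the unknown solution. This is particularly harmful for Fractional Differential Equations (FDEs), whose dense matrices are made tractable by their multilevel Toeplitz form.

Pougkakiotis, Pearson, Leveque, and Gondzio \cite{PPLG} therefore proposed a \emph{structure preserving} approach. They use the Alternating Direction Method of Multipliers (ADMM), in which the bounds enter only through projections and the linear system never changes. They construct preconditioners for which the number of inner iterations is independent of the grid size. The outer iteration, as they point out, is relatively slow, and its length tends to grow under refinement. This leaves a basic question. Is the loss a defect of one algorithm, which a better splitting or preconditioner could repair, or is it unavoidable once the linear algebra is fixed in advance?

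The available theory does not decide this. For a Hessian with condition number $\kappa$, optimally tuned and relaxed ADMM converges with factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and this is tight for ADMM over a class of problems \cite{GTSJ,GB}. Oracle lower bounds \cite{AS,WS} cover many algorithms, but they choose the objective adversarially and restrict access to it. In our setting, the Hessian is known in advance and can be inverted quickly. Recent negative results concern particular methods: active-set strategies \cite{PH}, multigrid methods for obstacle problems \cite{Park}, and ADMM with a scalar penalty \cite{PerConstraint}. The theorem of \cite{ST} concerns circulant-like preconditioners for a single linear system. We know of no earlier lower bound that allows a known Hessian and unrestricted precomputed linear algebra.

In this paper, we prove such a bound, and show that it is sharp for the model of \cite{PPLG}. Suppose, as in the theory of that work, that $h_t^\alpha\asymp h_x^\beta$, and let $\gamma$ be the regularization parameter. The optimal number of projection rounds per digit of accuracy is then of order
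\[
1+\sqrt{\gamma}\,h_x^{-\beta}\quad\text{for state constraints},\qquad
\frac{1}{\sqrt{\gamma}+h_x^{\beta}}\quad\text{for control constraints}
\]
(Theorem \ref{thm:main}). The accelerated projected gradient method attains these orders. Thus, in the worst case, free access to every fixed preconditioner gains only a constant factor. We also find the exact optimal convergence factor for control constraints (Corollary \ref{cor:exact}), derive a negative result for preconditioning active-set systems (Corollary \ref{cor:prec}), and show that tuning to the instance does not remove the mesh dependence (Theorem \ref{thm:maintuned}).

The main observation is that, near a solution, $k$ rounds of such a method evaluate a polynomial of degree $k$ in the indicator vector of the active set. This lets us use the polynomial method from Boolean and quantum query complexity \cite{BBCMW,NS}. The hard instances have sparse random active sets. They exploit the classical fact that many tiny obstacles act like a potential \cite{RT}.

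The remainder is organized as follows. Section \ref{sec:notation} collects the notation and the classical results that we need. In Section \ref{sec:methods}, we define structure preserving methods and prove lower bounds for an arbitrary positive definite Hessian. Section \ref{sec:model} introduces the fractional control problem, and Section \ref{sec:sharp} derives the sharp bounds for it. Conclusions and remaining questions are given in Section \ref{sec:concl}.

\section{Notation and Theoretical Background}\label{sec:notation}

Throughout, $H\in\R^{N\times N}$ is symmetric positive definite, with condition number $\kappa$ and inverse $G$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle x,z\rangle_H=x^THz$, and $\|\cdot\|_H$ for the associated vector and operator norms. For $s\ge1$, we set
\[
\rho(s)=\frac{\sqrt s-1}{\sqrt s+1}.
\]
The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$.

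Given $S\subseteq[N]=\{1,\dots,N\}$, let $P_S$ be the diagonal matrix with ones on $S$ and zeros elsewhere. Let $\Pi(S)$ be the $H$-orthogonal projector onto $\{x:x_i=0\text{ for }i\in S\}$. A scalar or matrix function of $S$ has \emph{degree at most $k$} if its entries are polynomials of degree at most $k$ in the indicator vector of $S$. A \emph{$p$-random} subset contains each element independently with probability $p$. The expectation of a function of degree at most $k$ at a $p$-random set is a polynomial in $p$ of degree at most $k$, as one checks on monomials.

The next two results are due to A.~A.~Markov and Chebyshev, respectively (see \cite{Meinardus,Rivlin}).

\begin{theorem}\label{thm:classical}
Let $\Phi$ be a real polynomial of degree at most $k$. Then:
\begin{enumerate}
\item $\max_{[0,1]}|\Phi'|\le2k^2\max_{[0,1]}|\Phi|$.
\item For every $\Lambda>1$, $\ \max_{z\in[1,\Lambda]}|\Phi(z)-1/z|\ge\frac{\Lambda-1}{2\Lambda}\,\rho(\Lambda)^k$.
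\end{enumerate}
\end{theorem}

We will also use a standard counting lemma, familiar from communication complexity \cite{BNS}.

\begin{lemma}\label{lem:box}
Let $\mathcal A$ have density $a$ in $\mathcal X^m$, where $\mathcal X$ is finite. Choose $\xi_i^0,\xi_i^1\in\mathcal X$, $i\le m$, independently and uniformly. With probability at least $a^{2^m}$, all the corners $(\xi_1^{\iota_1},\dots,\xi_m^{\iota_m})$, $\iota\in\{0,1\}^m$, lie in $\mathcal A$.
\end{lemma}
\begin{proof}
The case $m=1$ is clear. By the Cauchy--Schwarz inequality, the slices of $\mathcal A$ at $\xi_m^0$ and $\xi_m^1$ intersect in a subset of $\mathcal X^{m-1}$ of expected density at least $a^2$. Apply the induction hypothesis to this subset, followed by Jensen's inequality.
\end{proof}

\section{Structure Preserving Methods}\label{sec:methods}

In this section, we study the family of problems
\begin{equation}\label{eq:qp}
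\min_x\ \tfrac12x^THx-f^Tx\qquad\text{s.t.}\quad x_a\le x\le x_b,
\end{equation}
where $H$ and the bounds $-\infty\le x_a<x_b<\infty$ are fixed, and the data $f\in\R^N$ vary. We denote the solution by $x^*=x^*(f)$, the multiplier by $w^*=f-Hx^*$, and the Euclidean projection onto the box by $\proj$.

\subsection{The class of methods}

\begin{definition}\label{def:spm}
A structure preserving method with $k$ rounds is a map $(f,x^0)\mapsto x^+$ computed as follows. In each round, finitely many vectors $q$, called queries, are formed, and $\proj(q)$ is evaluated for each of them. We require that:
\begin{enumerate}
\item Each query is an affine function of $f$, $x^0$, and the projections from earlier rounds. The output $x^+$ is an affine function of $f$, $x^0$, and all the projections. The coefficients are arbitrary, but do not depend on $f$ or $x^0$.
\item If $x^0=x^*(f)$, then $x^+=x^*(f)$, and each query equals $x^*+\Sigma w^*$ for some positive definite diagonal matrix $\Sigma$.
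\end{enumerate}
The method has factor $\epsilon$ if $\|x^+-x^*\|_H\le\epsilon\|x^0-x^*\|_H$ for all $f$ and $x^0$. We write $k_\epsilon(H)$ for the least number of rounds of a method with factor $\epsilon$, and $\epsilon_k(H)$ for the infimum of the factors attainable in $k$ rounds.
\end{definition}

The first condition permits exact inverses, Fourier transforms, linear multigrid cycles, unlimited memory, and different matrices in every round. The second says that the solution is a fixed point and that step-lengths are positive. Projected gradient methods, their accelerated variants, and Douglas--Rachford splitting satisfy both.

So do the standard and generalized ADMM of \cite{PPLG}, with any prescribed parameters, when their linear systems are solved exactly. To see this, initialize the remaining variables from $x^0$ through the linear part of the optimality conditions, so that the multiplier of the box is $f-Hx^0$. Every step other than the projection is affine. If $x^0=x^*$, the iteration is stationary, and the projected vector is $x^*$ plus a positive multiple of $w^*$.

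Interior point and active-set methods lie outside the class, as do methods that compute their coefficients from inner products of iterates. Monotone multigrid also lies outside, since it builds new boxes from the iterate.

The following upper bounds are known \cite{Beck,GB}. We restate them in our norm.

\begin{proposition}\label{prop:upper}
For $0<\epsilon<1$, we have $k_\epsilon(H)\le4\sqrt\kappa\,\lceil\log_2(1/\epsilon)\rceil$. Moreover, $\epsilon_k(H)\le\kappa^{1/4}\rho(\kappa)^k$.
\end{proposition}
\begin{proof}
After $k$ steps, the accelerated projected gradient method returns a feasible point whose objective gap is at most $2\|H\|\,\|x^0-x^*\|^2/(k+1)^2$ \cite[Theorem 10.34]{Beck}. The gap is at least $\frac12\|x^+-x^*\|_H^2$, so the method has factor $2\sqrt\kappa/(k+1)$. Restarting it every $\lfloor4\sqrt\kappa\rfloor$ steps gives the first claim.

For the second, consider fully relaxed ADMM (Peaceman--Rachford splitting):
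\begin{equation}\label{eq:pr}
q^j=x^j+\sigma^{-1}(f-Hx^j),\qquad x^{j+1}=(H+\sigma I)^{-1}\big(f+\sigma(2\proj(q^j)-q^j)\big).
\end{equation}
The solution is a fixed point, and $2\proj-I$ is non-expansive. Hence
\[
\|(\sigma I+H)(x^{j+1}-x^*)\|\le\|(\sigma I-H)(x^j-x^*)\|.
\]
For $\sigma=\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}$, the quantity $\|(\sigma I+H)(x^j-x^*)\|$ therefore contracts by $\rho(\kappa)$ in each step. Finally, $4\sigma\le(\sigma+\lambda)^2/\lambda\le4\sigma\sqrt\kappa$ on the spectrum of $H$, which converts this to the $H$-norm.
\end{proof}

\subsection{A lower bound for an arbitrary Hessian}

For each $S\subseteq[N]$, choose a point $x^S$ that equals $x_b$ on $S$ and lies strictly between the bounds elsewhere. Set $f^S=Hx^S+\sum_{i\in S}e_i$. Then $x^*(f^S)=x^S$, with active set $S$ and strict complementarity.

\begin{lemma}\label{lem:poly}
For every structure preserving method with $k$ rounds, there are matrix functions $E(S)$ and $Y(S)$ of degree at most $k$ with the following properties. For $f=f^S$ and $x^0$ near $x^S$, we have $x^+-x^S=E(S)(x^0-x^S)$. Furthermore,
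\begin{equation}\label{eq:identity}
Y(S)=\Pi(S)-E(S)\Pi(S).
\end{equation}
In particular, if the method has factor $\epsilon$, then
\begin{equation}\label{eq:approx}
\|Y(S)-\Pi(S)\|_H\le\epsilon\qquad\text{for all }S\subseteq[N].
\end{equation}
\end{lemma}
\begin{proof}
At the input $(f^S,x^S)$, every query strictly exceeds $x_b$ on $S$ and lies strictly between the bounds elsewhere. By continuity, this remains true for nearby inputs. There, every projection is an affine map with linear part $I-P_S$. For small $z$ and $e$, the input $(f^S+Hz,x^S+e)$ thus produces
\[
x^+=x^S+Y(S)z+E(S)e.
\]
By induction, the linear parts of the projections in round $j$ have degree at most $j$. Hence $Y$ and $E$ have degree at most $k$.

The vector $\Pi(S)z$ vanishes on $S$, and $H(z-\Pi(S)z)$ vanishes outside $S$. The optimality conditions then give $x^*(f^S+Hz)=x^S+\Pi(S)z$ for small $z$. Starting the method at this solution yields $\Pi(S)z=Y(S)z+E(S)\Pi(S)z$, which is \eqref{eq:identity}. A method with factor $\epsilon$ has $\|E(S)\|_H\le\epsilon$, and \eqref{eq:approx} follows.
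\end{proof}

It remains to show that $\Pi$ is hard to approximate. For a positive definite matrix $A$, let $R=\diag(A)^{-1/2}A\diag(A)^{-1/2}$, and define
\[
\Lambda(A)=\lambda_{\max}(R),\qquad
\delta(A)=\frac{\|R^{-1}\|}{\Lambda(A)}\,\max_j\sum_{i\ne j}R_{ij}^2.
\]
Notice that $\Lambda(A)\ge\|A\|/\max_jA_{jj}$.

\begin{theorem}\label{thm:general}
Let $A$ be either $H$ or $H^{-1}$, and put $\Lambda=\Lambda(A)$, $\delta=\delta(A)$. Suppose that \eqref{eq:approx} holds for some $Y$ of degree at most $k$. Then:
\begin{enumerate}
\item If $\epsilon\le1/4$, then $k\ge\sqrt\Lambda/5$.
\item If $\Lambda>1$, then $2\epsilon+\delta\ge\rho(\Lambda)^k$.
\end{enumerate}
In particular, both bounds hold for every structure preserving method with $k$ rounds and factor $\epsilon$.
\end{theorem}
\begin{proof}
If $A=H$, let $a_i=e_i/\sqrt{H_{ii}}$. If $A=G$, let $a_i=Ge_i/\sqrt{G_{ii}}$. In both cases, $\langle a_i,a_j\rangle_H=R_{ij}$. Let $\Gamma(T)$ be the $H$-orthogonal projector onto the span of $\{a_i:i\in T\}$. It equals $\Pi([N]\setminus T)$ in the first case, and $I-\Pi(T)$ in the second. Hence $\Gamma$ is also within $\epsilon$ of a function of degree at most $k$.

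Let $Ru=\Lambda u$ with $\|u\|=1$, and put $v=\Lambda^{-1/2}\sum_iu_ia_i$. Then $\|v\|_H=1$ and $\langle a_i,v\rangle_H=\sqrt\Lambda\,u_i$. For a $p$-random set $T$, define
\[
F(p)=\E\,\langle v,\Gamma(T)v\rangle_H=\Lambda\,\E\big[u_T^T(R_{TT})^{-1}u_T\big].
\]
We have $0\le F\le1$, $F(0)=0$, and $F(1)=1$. Averaging the approximation of $\Gamma$ gives a polynomial $\Phi$ of degree at most $k$ with $|\Phi-F|\le\epsilon$ on $[0,1]$.

Put $z=1+p(\Lambda-1)$. We claim that
\begin{equation}\label{eq:homog}
0\le F(p)-\frac{\Lambda p}{z}\le\delta\qquad(0\le p\le1).
\end{equation}
With $r=u_T-z^{-1}R_{TT}u_T$, expanding the last term below shows that
\[
u_T^T(R_{TT})^{-1}u_T=\frac2z\|u_T\|^2-\frac1{z^2}u_T^TR_{TT}u_T+r^T(R_{TT})^{-1}r .
\]
Since $\E\|u_T\|^2=p$ and $\E[u_T^TR_{TT}u_T]=p+p^2(\Lambda-1)=pz$, the first two terms together have mean $p/z$. The third lies between $0$ and $\|R^{-1}\|\,\|r\|^2$. Conditionally on $i\in T$, the entry
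\[
r_i=u_i-\frac1z\Big(u_i+\sum_{j\in T,\,j\ne i}R_{ij}u_j\Big)
\]
has mean zero, because $\sum_{j\ne i}R_{ij}u_j=(\Lambda-1)u_i$. Its conditional variance is $p(1-p)z^{-2}\sum_{j\ne i}R_{ij}^2u_j^2$. Therefore
\[
\E\|r\|^2\le\frac{p^2}{z^2}\max_j\sum_{i\ne j}R_{ij}^2 .
\]
As $p/z\le1/\Lambda$, this proves \eqref{eq:homog}.

For the first statement, $F(0)=0$ and $F(1)=1$ force $k\ge1$, so we may assume that $\Lambda\ge3$. By \eqref{eq:homog}, $F(3/\Lambda)\ge3/4$, and so $\Phi(3/\Lambda)-\Phi(0)\ge1/4$. On the other hand, $|\Phi-\frac12|\le\frac34$ on $[0,1]$, and Markov's inequality gives $|\Phi'|\le\frac32k^2$. Thus $k^2\ge\Lambda/18$.

For the second statement, \eqref{eq:homog} shows that $\Phi-\delta/2$ approximates
\[
\frac{\Lambda p}{z}=\frac{\Lambda}{\Lambda-1}\Big(1-\frac1z\Big),\qquad z\in[1,\Lambda],
\]
to within $\epsilon+\delta/2$. The second part of Theorem \ref{thm:classical} gives $\epsilon+\delta/2\ge\frac12\rho(\Lambda)^k$.
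\end{proof}

Our first consequence is that the convergence factor of \eqref{eq:pr} cannot be improved for control-constrained problems.

\begin{corollary}\label{cor:exact}
Let $H_n=\gamma I+V_n$, where $\gamma>0$, $V_n\succeq0$, $\|V_n\|\to\lambda>0$, and $\max_j(V_n)_{jj}\to0$. Put $\kappa=1+\lambda/\gamma$. Then, for every $k$,
\[
\tfrac12\rho(\kappa)^k\le\liminf_{n\to\infty}\epsilon_k(H_n)\le\limsup_{n\to\infty}\epsilon_k(H_n)\le\kappa^{1/4}\rho(\kappa)^k.
\]
\end{corollary}
\begin{proof}
The diagonal entries of $H_n$ tend uniformly to $\gamma$. Hence both $\Lambda(H_n)$ and the condition number of $H_n$ tend to $\kappa$, and $\|R^{-1}\|$ stays bounded. Since $\|V_ne_j\|^2\le\|V_n\|(V_n)_{jj}$, we have $\delta(H_n)\to0$. Now apply Theorem \ref{thm:general} and Proposition \ref{prop:upper}.
\end{proof}

\begin{remark}
Let $\mathcal S\ne0$ be any compact control-to-state map on $L^2$, and let $V_n$ be the Galerkin matrix of $\mathcal S^*\mathcal S$ in the basis of normalized cell indicators. These basis functions tend weakly to zero under refinement, so the hypotheses of Corollary \textnormal{\ref{cor:exact}} hold with $\lambda=\|\mathcal S\|^2$.
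\end{remark}

Our second consequence concerns the linear systems of active-set methods. It makes quantitative the observation in \cite[Section 3]{PPLG} that these systems lose the structure of $H$. The case $\ell=0$ covers the restriction of any fixed symmetric approximate inverse, such as a circulant one.

\begin{corollary}\label{cor:prec}
Let $B(S)$ be symmetric and of degree at most $\ell$. Suppose that, for every $S\neq[N]$, with $T=[N]\setminus S$, the eigenvalues of $B(S)_{TT}H_{TT}$ lie in a fixed interval $[\lambda_1,\lambda_2]\subset(0,\infty)$. Then, for an absolute constant $c$,
\[
\lambda_2/\lambda_1\ge c\,(\ell+1)^{-2}\max\{\Lambda(H),\Lambda(H^{-1})\}.
\]
\end{corollary}
\begin{proof}
The matrix $Z(S)=P_TB(S)P_TH$ is self-adjoint in the $H$-inner product. It acts as $B(S)_{TT}H_{TT}$ on the range of $\Pi(S)$, and vanishes on the kernel of $\Pi(S)$. The usual shifted Chebyshev construction gives a polynomial $\Phi$ of degree $j=\lceil2\sqrt{\lambda_2/\lambda_1}\rceil$ with $\Phi(0)=0$ and $|1-\Phi|\le1/4$ on $[\lambda_1,\lambda_2]$. Apply Theorem \ref{thm:general} to $Y=\Phi(Z)$, which has degree at most $j(\ell+2)$.
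\end{proof}

\subsection{Methods tuned to the instance}

In practice, parameters are tuned to the data or adapted during the run. We model this by a list of $2^b$ methods, from which the best is selected after $f$, $x^0$, and all the outcomes are known. We assume only that each method on the list has factor $K$, where $K$ may be large. Thus an unsuitable choice may amplify the error, but by at most $K$.

The proof uses many independent copies of the hard instance. Its use of products of low-degree polynomials is in the spirit of the direct product theorems of \cite{KSW}.

\begin{theorem}\label{thm:tuned}
Let $b\ge0$, $m\ge2$, $k\ge1$ be integers, and let $K\ge1$. Put $t=b+2$, $M=2t^24^m$, and $G_{\max}=\max_jG_{jj}$. Suppose that there are disjoint non-empty sets $\Omega_1,\dots,\Omega_M\subseteq[N]$ such that
\[
H_{\Omega_\ell\Omega_{\ell'}}=0\quad(\ell\ne\ell'),\qquad\lambda_{\min}(H_{\Omega_\ell\Omega_\ell})\le\mu .
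\]
Consider at most $2^b$ structure preserving methods, each with $k$ rounds and factor $K$. If, for every $(f,x^0)$, at least one of them achieves
\[
\|x^+-x^*\|_H\le2^{-m-2}M^{-1/2}\|x^0-x^*\|_H,
\]
then $k\ge C^{-m}\,t^{-4}K^{-1/m}(\mu G_{\max})^{-1/2}$, for an absolute constant $C$.
\end{theorem}
\begin{proof}
We call the sets $\Omega_\ell$ cells, and divide them into $t$ groups of $L=2t4^m$ cells each. Put
\[
\eta=2^{-m-2},\qquad p=4mM\mu G_{\max}/\eta,\qquad K_1=2K\sqrt M,\qquad\theta=6Lmkt\sqrt p .
\]
If $p>1$, the claim follows from $k\ge1$. Otherwise, we will prove that
\begin{equation}\label{eq:goal}
2LK_1\theta^m>\eta/2 .
\end{equation}
This suffices, since $\theta\le C^mt^3k\sqrt{\mu G_{\max}}$ and $4LK_1/\eta\le C^mt^2K$. Suppose that \eqref{eq:goal} fails. In particular, $\theta\le1/2$.

\emph{Step 1: one test for each cell.} Let $v_\ell$ be an eigenvector of $H_{\Omega_\ell\Omega_\ell}$ for its least eigenvalue $\mu_\ell$, extended by zero, with $\|v_\ell\|_H=1$. Then $\|v_\ell\|^2=1/\mu_\ell$, and $v=\sum_\ell v_\ell$ satisfies $\|v\|_H=\sqrt M$. For $T\subseteq\bigcup_\ell\Omega_\ell$, let $S$ consist of $T$ and all indices outside the cells, and define
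\[
F_\ell(T)=\langle v_\ell,\Pi(S)v\rangle_H .
\]
Different cells are $H$-orthogonal. Hence $F_\ell(T)$ is the squared $H$-norm of the projection of $v_\ell$ onto the vectors supported in $\Omega_\ell\setminus T$. It is non-negative, non-increasing in $T$, and equal to $1$ if $T\cap\Omega_\ell=\emptyset$. For $x$ supported in $\Omega_\ell\setminus T$, and $z=v_\ell-p^{-1}P_Tv_\ell$, we have
\[
\langle v_\ell,x\rangle_H=\mu_\ell z^Tx\le\mu_\ell(z^TGz)^{1/2}\|x\|_H .
\]
If $T$ is a $p$-random subset of $\Omega_\ell$, the entries of $z$ are independent and centered, with variances at most $(v_\ell)_i^2/p$. Consequently,
\begin{equation}\label{eq:screen}
\E F_\ell(T)\le\mu_\ell^2\,\E[z^TGz]\le\mu G_{\max}/p .
\end{equation}

Index the methods by $\chi$, let $E_\chi,Y_\chi$ be given by Lemma \ref{lem:poly}, and put $q_{\chi,\ell}(T)=\langle v_\ell,Y_\chi(S)v\rangle_H$. This function has degree at most $k$, and $|q_{\chi,\ell}|\le K_1$ by \eqref{eq:identity}. Apply the hypothesis to $f^S$ and $x^0=x^S+s\Pi(S)v$, with $s>0$ small enough for Lemma \ref{lem:poly} to apply to every method. By \eqref{eq:identity}, we obtain an index $\chi(T)$ such that
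\begin{equation}\label{eq:colour}
|q_{\chi(T),\ell}(T)-F_\ell(T)|\le\eta\qquad\text{for all }\ell .
\end{equation}

\emph{Step 2: a random family of instances.} Let $T_{\ell,i}\subseteq\Omega_\ell$, for $\ell\le M$ and $i\le m$, be independent $p$-random sets. For $\omega\in\{0,1\}^{M\times m}$, let $T(\omega)$ be the union of those $T_{\ell,i}$ with $\omega_{\ell,i}=1$. We call $\chi(T(\omega))$ the color of $\omega$. Choose $\omega^0$ uniformly and independently of these sets. Let $\mathcal Q_j$ be the subcube of points that agree with $\omega^0$ outside group $j$.

By \eqref{eq:screen} and a union bound, with probability at least $3/4$,
\begin{equation}\label{eq:event1}
F_\ell(T_{\ell,i})\le\eta\qquad\text{for all }\ell,i .
\end{equation}
Given the sets $T_{\ell,i}$ and the subcube $\mathcal Q_j$, the point $\omega^0$ is uniform in $\mathcal Q_j$. The probability that its color has density below $2^{-b}/(4t)$ there is therefore at most $1/(4t)$. Since $2^{-b}/(4t)\ge4^{-t}$, with probability at least $3/4$,
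\begin{equation}\label{eq:event2}
\text{the color of $\omega^0$ has density at least $4^{-t}$ in every $\mathcal Q_j$.}
\end{equation}

\emph{Step 3: reduction of the degree.} For a cell $\ell$ in group $j$, expand $\omega\mapsto q_{\chi,\ell}(T(\omega))$ on $\mathcal Q_j$ as a multilinear polynomial in the $Lm$ free bits. Let $\hat q_{\chi,\ell}(\mathcal I)$ be the coefficient of the monomial with index set $\mathcal I$. It is an alternating sum of $2^{|\mathcal I|}$ values of $q_{\chi,\ell}$, and so:
\begin{itemize}
\item its modulus is at most $2^{|\mathcal I|}K_1$;
\item it has degree at most $k$ in each set $T_{\ell',i}$, when the others are fixed;
\item it vanishes if $T_{\ell',i}=\emptyset$ for some $(\ell',i)\in\mathcal I$.
\end{itemize}
Fix $\chi$ and $\omega^0$, and choose one pair $(\ell_j,\mathcal I_j)$ from each group. Put $Z=\prod_{j=1}^t\hat q_{\chi,\ell_j}(\mathcal I_j)$ and $a=\sum_j|\mathcal I_j|$. For the moment, let the $a$ random sets indexed by $\bigcup_j\mathcal I_j$ have individual densities $p_1,\dots,p_a\in[0,1]$. Then $\E Z^2$ is a polynomial of degree at most $2kt$ in each density. It is bounded by $4^aK_1^{2t}$, and it vanishes when any of these densities is zero. Applying the first part of Theorem \ref{thm:classical} to each variable in turn, we obtain at $p_1=\dots=p_a=p$ that
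\[
\E Z^2\le4^aK_1^{2t}(8k^2t^2p)^a,\qquad\text{and hence}\qquad\E|Z|\le K_1^t(6kt\sqrt p)^a .
\]
Let $W_{\chi,j}$ be the sum of $|\hat q_{\chi,\ell}(\mathcal I)|$ over all cells $\ell$ in group $j$ and all $|\mathcal I|\ge m$. There are at most $(Lm)^s$ index sets of size $s$, so
\[
\E\prod_{j=1}^tW_{\chi,j}\le\Big(LK_1\sum_{s\ge m}\theta^s\Big)^t\le(2LK_1\theta^m)^t\le(\eta/2)^t .
\]
For each $\chi$, the probability that all $W_{\chi,j}$ exceed $\eta$ is thus at most $2^{-t}$. As $2^{b-t}=1/4$, with probability at least $3/4$,
\begin{equation}\label{eq:event3}
\text{for every $\chi$ there is a group $j$ with $W_{\chi,j}\le\eta$.}
\end{equation}

\emph{Step 4: the contradiction.} Fix an outcome satisfying \eqref{eq:event1}, \eqref{eq:event2}, and \eqref{eq:event3}. Let $\chi$ be the color of $\omega^0$, and choose $j$ with $W_{\chi,j}\le\eta$. Identify $\mathcal Q_j$ with $(\{0,1\}^L)^m$, where the $i$-th factor holds the bits $\omega_{\ell,i}$. Choose $\xi_i^0,\xi_i^1$ as in Lemma \ref{lem:box}. With probability at least $4^{-t2^m}$, all corners have color $\chi$. The probability that there is no cell at which $\xi_i^0$ and $\xi_i^1$ differ for every $i$ is
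\[
(1-2^{-m})^L\le e^{-2t2^m}<4^{-t2^m}.
\]
Hence there is a choice with all corners of color $\chi$, and with such a cell $\ell$.

Let $\Delta$ denote the alternating sum over the $2^m$ corners. At exactly one corner, all bits of cell $\ell$ vanish, and there $F_\ell=1$. At the others, $0\le F_\ell\le\eta$, by \eqref{eq:event1} and monotonicity. Thus $|\Delta F_\ell|\ge1-2^m\eta=3/4$.

However, a monomial of degree less than $m$ misses one of the $m$ factors, and is annihilated by $\Delta$. This gives $|\Delta q_{\chi,\ell}|\le2^mW_{\chi,j}\le1/4$. Together with \eqref{eq:colour}, we obtain $|\Delta F_\ell|\le1/2$, a contradiction.
\end{proof}

\section{The Fractional Optimal Control Model}\label{sec:model}

In this section, we recall the discretized problem of \cite[Section 4]{PPLG}, allowing any number $d\ge2$ of spatial dimensions. On $(0,1)^d\times(0,1)$, the state equation has a Caputo derivative of order $s_0=\alpha\in(0,1]$ in time, and Riesz derivatives of orders $s_r=\beta_r\in(1,2]$, $r=1,\dots,d$, in space. We use $n_r$ points in direction $r$, and put
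\[
h_r=\frac1{n_r+1},\qquad N=\prod_{r=0}^dn_r,\qquad\psi=\min_rh_r^{s_r}.
\]
The Gr\"unwald--Letnikov formulas, shifted in space, give the multilevel Toeplitz matrix $D=T_{\bm n}(\phi)$. Its $(\bm i,\bm j)$ entry is the Fourier coefficient of index $\bm i-\bm j$ of
\[
\phi(\bm\theta)=\sum_{r=0}^dh_r^{-s_r}\phi_r(\theta_r),\qquad\bm\theta\in[-\pi,\pi]^{d+1},
\]
where
\[
\phi_0(\theta)=(1-e^{i\theta})^\alpha,\qquad
\phi_r(\theta)=\frac{\operatorname{Re}\big[e^{-i\theta}(1-e^{i\theta})^{\beta_r}\big]}{\cos(\beta_r\pi/2)}\quad(r\ge1).
\]
By the signs of the fractional binomial coefficients, all Fourier coefficients of $\phi$ other than the zeroth are non-positive. They are absolutely summable, and $\phi(\bm0)=0$.

For $0<\gamma\le1$, the discrete problem is
\[
\min_{y,u}\ \tfrac12(y-\bar y)^TJ(y-\bar y)+\tfrac\gamma2u^TJu\qquad\text{s.t.}\quad Dy+u=g,
\]
with a box constraint on $y$ or on $u$. The quadrature matrix $J$ is diagonal, with entries in $\{\frac12,1\}$. We scale both variables by $J^{1/2}$, which does not affect Definition \ref{def:spm}, and set $\hat D=J^{1/2}DJ^{-1/2}$. Eliminating the unconstrained variable gives \eqref{eq:qp}, with
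\[
H_y=I+\gamma\hat D^T\hat D\quad\text{(state box)},\qquad H_u=\gamma I+(\hat D\hat D^T)^{-1}\quad\text{(control box)}.
\]
As the desired state $\bar y$ varies, $f$ ranges over all of $\R^N$. From now on, constants may depend on $d$ and on the orders $s_r$, but not on $\gamma$ or on the grid.

\begin{lemma}\label{lem:basic}
The following hold:
\begin{enumerate}
\item $\operatorname{Re}\phi\ge0$ and $|\phi(\bm\theta)|\asymp\sum_r|\theta_r/h_r|^{s_r}$.
\item Every rectangular block of grid points, with side lengths $l_r$, supports a vector $v\ne0$ such that $\|\hat Dv\|\le C\sum_r(n_r/l_r)^{s_r}\|v\|$.
\item $\|\hat D\|\asymp\psi^{-1}$ and $\|\hat D^{-1}\|\asymp1$.
\end{enumerate}
Consequently, $\lambda_{\min}(H_y)\asymp\|H_u\|\asymp1$, and the condition numbers of $H_y$ and $H_u$ satisfy
\begin{equation}\label{eq:kappa}
\kappa_y\asymp1+\gamma\psi^{-2},\qquad\kappa_u\asymp(\gamma+\psi^2)^{-1}.
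\end{equation}
\end{lemma}
\begin{proof}
For $0<\theta\le\pi$, we have $1-e^{i\theta}=2\sin(\theta/2)e^{-i(\pi-\theta)/2}$. Hence $\operatorname{Re}\phi_0\ge0$ and $|\phi_0|\asymp|\theta|^\alpha$. For $r\ge1$,
\[
\phi_r(\theta)=\big(2\sin(\theta/2)\big)^{\beta_r}\,\frac{\cos\big(\theta+\beta_r(\pi-\theta)/2\big)}{\cos(\beta_r\pi/2)}\asymp|\theta|^{\beta_r},
\]
because the angle in the numerator lies in $[\beta_r\pi/2,\pi]$. Negative $\theta$ are handled by conjugation. The first statement follows, since $|z+a|^2\ge|z|^2+a^2$ when $\operatorname{Re}z\ge0$ and $a\ge0$.

As $\frac12I\preceq J\preceq I$, it suffices to prove the other statements for $D$. For the second, take the tensor product of the sequences $\sin^2(\pi j/(l_r+1))$, $1\le j\le l_r$, extended by zero. Each has squared norm at least $cl_r$, and at most $l_r+2$ non-zero second differences, all of size $O(l_r^{-2})$. The Fourier series $\hat v$ therefore satisfies $\int\theta_r^4|\hat v|^2\le Cl_r^{-4}\int|\hat v|^2$. H\"older's inequality gives $\int|\theta_r|^{2s_r}|\hat v|^2\le Cl_r^{-2s_r}\int|\hat v|^2$. It remains to use $\|Dv\|^2/\|v\|^2\le\int|\phi\hat v|^2/\int|\hat v|^2$.

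For the third, the diagonal entries of $D$ are at least $\psi^{-1}$, and $\|D\|\le\max|\phi|\le C\psi^{-1}$. Every Kronecker summand of $D$ has a positive semi-definite symmetric part. Moreover, $h_1^{-s_1}T_{n_1}(\phi_1)\succeq cI$. Indeed, a unit vector $x\in\R^{n_1}$ has $|\hat x|^2\le n_1$, so the interval $|\theta|\le h_1$ carries at most a fraction $1/\pi$ of $\int|\hat x|^2$. Hence $\|D^{-1}\|\le C$. The reverse inequality is the second statement with $l_r=n_r$.
\end{proof}

For the sharp results, we impose the grid condition used in the analysis of \cite{PPLG}.

\begin{assumption}\label{ass}
There is a constant $C_0$ such that $h_r^{s_r}\le C_0\psi$ for all $r$. Furthermore, $Q:=\sum_{r=0}^d1/s_r>2$.
\end{assumption}

The condition on $Q$ excludes only the classical heat equation in two space dimensions. In particular, it holds for all the fractional orders considered in \cite{PPLG}. Under Assumption \ref{ass}, constants may also depend on $C_0$.

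\section{Toeplitz Estimates and Sharp Iteration Bounds}\label{sec:sharp}

To apply the results of Section \ref{sec:methods}, we need to bound the diagonal and the columns of $H_y^{-1}$. We do so in terms of the symbol $\tau=1+\gamma|\phi|^2$. Angle brackets denote the mean over $[-\pi,\pi]^{d+1}$.

\begin{lemma}\label{lem:green}
Let $W$ be $\sqrt\gamma\hat D$ or $\sqrt\gamma\hat D^T$, and let $G=(I+W^TW)^{-1}$. Then, for every $j$,
\[
G_{jj}\le4\langle\tau^{-1}\rangle,\qquad\|Ge_j\|^2\le36\langle\tau^{-2}\rangle .
\]
Under Assumption \textnormal{\ref{ass}}, there is $\nu>0$, depending only on $Q$, such that $\langle\tau^{-1}\rangle\le C\kappa_y^{-1}$ and $\langle\tau^{-2}\rangle\le C\kappa_y^{-1-\nu}$.
\end{lemma}
\begin{proof}
Transposition replaces $\phi$ by $\bar\phi$ and $J$ by $J^{-1}$, which does not affect the argument, so take $W=\sqrt\gamma\hat D$. Write $1+\sqrt\gamma\phi=a-\xi$, where $a$ is the zeroth Fourier coefficient. The coefficients of $\xi$ are non-negative and sum to $a-1$. For symbols with non-negative summable coefficients, we have $0\le T_{\bm n}(\xi_1)T_{\bm n}(\xi_2)\le T_{\bm n}(\xi_1\xi_2)$ entrywise. The Neumann series therefore gives, entrywise,
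\[
0\le U:=(I+W)^{-1}=J^{1/2}(I+\sqrt\gamma D)^{-1}J^{-1/2}\le\sqrt2\,T_{\bm n}\big((1+\sqrt\gamma\phi)^{-1}\big).
\]
Also, $|1+\sqrt\gamma\phi|^2\ge\tau$. By Parseval's identity, each column of a product of $s$ factors from $\{U,U^T\}$ has squared norm at most $2^s\langle\tau^{-s}\rangle$.

From $(I+W)^T(I+W)\preceq2G^{-1}$, we obtain $G\preceq2UU^T$, which proves the bound on $G_{jj}$. For the columns, the identity $I=U^T+W^TU^T$ gives
\[
G=G(I+W^T)\,U^TU^T+GW^T(I+W)\,UU^T .
\]
Since $\|G\|\le1$, $\|GW^T\|\le\frac12$, and $\|GW^TW\|\le1$, it follows that
\[
\|Ge_j\|\le\tfrac32\big(\|U^TU^Te_j\|+\|UU^Te_j\|\big)\le6\langle\tau^{-2}\rangle^{1/2}.
\]

Finally, let $\zeta=\sum_r|\theta_r|^{s_r}$, which is bounded. Under Assumption \ref{ass}, Lemma \ref{lem:basic} gives $\tau\ge c\kappa_y\zeta^2$. The set $\{\zeta\le z\}$ has measure at most $Cz^Q$, so $\zeta^{-2s}$ is integrable whenever $2s<Q$. Choose $\nu\in(0,1]$ with $2(1+\nu)<Q$. Taking $s=1$ and $s=1+\nu$, and using $\tau^{-2}\le\tau^{-1-\nu}$, completes the proof.
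\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption \textnormal{\ref{ass}} hold, and let $(H,\kappa)$ be either $(H_y,\kappa_y)$ or $(H_u,\kappa_u)$. Then, for all $0<\gamma\le1$ and $0<\epsilon\le1/4$,
\[
c\sqrt\kappa\,\min\{\log(1/\epsilon),\log(4\kappa)\}\ \le\ k_\epsilon(H)\ \le\ C\sqrt\kappa\,\log(1/\epsilon).
\]
In particular, for any fixed $a\ge1$ and $(4\kappa)^{-a}\le\epsilon\le1/4$,
\[
k_\epsilon(H_y)\asymp\Big(1+\frac{\sqrt\gamma}{\psi}\Big)\log\frac1\epsilon,\qquad
k_\epsilon(H_u)\asymp\frac1{\sqrt\gamma+\psi}\,\log\frac1\epsilon .
\]
Without Assumption \textnormal{\ref{ass}}, we still have $k_{1/4}(H_y)\ge c\,\langle\tau^{-1}\rangle^{-1/2}$.
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{prop:upper}. Lemmas \ref{lem:basic} and \ref{lem:green} give $\Lambda(H_y^{-1})\ge c/\langle\tau^{-1}\rangle$, so the last claim follows from Theorem \ref{thm:general}.

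Now let Assumption \ref{ass} hold. Take $A=H_y^{-1}$ for state constraints, and $A=H_u$ for control constraints. We claim that, in both cases and for all $j$,
\begin{equation}\label{eq:three}
\|A\|\asymp1,\qquad\lambda_{\min}(A)\asymp A_{jj}\asymp\kappa^{-1},\qquad\sum_{i\ne j}A_{ij}^2\le C\kappa^{-1-\nu}.
\end{equation}
The extreme eigenvalues are given by Lemma \ref{lem:basic}, and $A_{jj}\ge\lambda_{\min}(A)$. For state constraints, the remaining bounds are those of Lemma \ref{lem:green}. For control constraints, put $V=(\hat D\hat D^T)^{-1}$ and $G'=(I+\hat D\hat D^T)^{-1}$. These matrices commute, $V=(I+V)G'$, and $\|V\|\le C$. Lemma \ref{lem:green}, with $\gamma=1$, therefore gives $V_{jj}\le C\psi^2$ and $\|Ve_j\|^2\le C\psi^{2+2\nu}$. By \eqref{eq:kappa}, this proves \eqref{eq:three}.

It follows from \eqref{eq:three} that $\Lambda(A)\asymp\kappa$, $\|R^{-1}\|\le C$, and $\delta(A)\le C\kappa^{-\nu}$. The first part of Theorem \ref{thm:general} gives $k_\epsilon\ge c\sqrt\kappa$, which suffices if $\Lambda(A)<4$. Otherwise, $\log(1/\rho(\Lambda(A)))\le C/\sqrt\kappa$, and the second part gives
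\[
C\,k_\epsilon/\sqrt\kappa\ \ge\ -\log(2\epsilon+C\kappa^{-\nu})\ \ge\ \min\{\log(1/\epsilon),\nu\log(4\kappa)\}-C .
\]
The additive constant is absorbed by using $k_\epsilon\ge c\sqrt\kappa$.
\end{proof}

\begin{remark}
The conclusion does not rely on the energy norm. Suppose that $k$ iterations of a structure preserving method satisfy $\|x^+-x^*\|\le\kappa^ar^k\|x^0-x^*\|$ for all $k$ and all inputs, with $a\ge0$ and $0<r<1$. Taking $\epsilon=1/(4\kappa)$ in Theorem \textnormal{\ref{thm:main}} gives $1-r\le C(1+a)/\sqrt\kappa$. Notice also that the lower bounds use only starting points arbitrarily close to strictly complementary solutions. They therefore persist after the active set has been identified.
\end{remark}

\begin{remark}
The experiments in \textnormal{\cite{PPLG}} use $d=2$, $\alpha<1$, $\beta_1=\beta_2=\beta$, and $n$ points in every direction, so Assumption \textnormal{\ref{ass}} fails. For fixed $\gamma$, the substitution $\bm\xi=n\bm\theta$ gives
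\[
\langle\tau^{-1}\rangle\le\frac C{n^3}\int_0^{\pi n}\!\!\int_{\R^2}\frac{\mathrm d\xi\,\mathrm d\xi_0}{(1+\xi_0^\alpha+|\xi|^\beta)^2}\le Cn^{-2-2\alpha(1-1/\beta)}.
\]
Hence $cn^{1+\alpha(1-1/\beta)}\le k_{1/4}(H_y)\le Cn^\beta$. For $\alpha=0.7$ and $\beta=1.3$, the exponents are about $1.16$ and $1.3$. The proof of the last claim of Theorem \textnormal{\ref{thm:main}} also applies with the time direction deleted. For state-constrained Poisson control in two or three dimensions, with fixed $\gamma$, we have $\langle\tau^{-1}\rangle\le C/N$, and so $k_{1/4}\ge c\sqrt N$.
\end{remark}

\begin{remark}
The lower bounds also apply when both boxes are present and the data are $(\bar y,g)$. For each test solution $x^S$, choose $g$ so that the other variable lies strictly inside its box. Projections onto that box are then locally the identity. The matrices $E(S)$ and $Y(S)$ do not depend on this choice of $g$, so the proof of Lemma \textnormal{\ref{lem:poly}} is unchanged.
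\end{remark}

Finally, we show that tuning does not remove the mesh dependence.

\begin{theorem}\label{thm:maintuned}
Let Assumption \textnormal{\ref{ass}} hold, and let $H=H_y$. Consider at most $2^b$ structure preserving methods, each with $k\ge1$ rounds and factor $K\ge2$. Suppose that, for every $(f,x^0)$, at least one of them achieves $\|x^+-x^*\|_H\le N^{-1}\|x^0-x^*\|_H$. Then
\[
k\ \ge\ \Big(1+\frac{\sqrt\gamma}{\psi}\Big)(b+2)^{-8}\,e^{-C\sqrt{\log K}}.
\]
In particular, if $K=N^{O(1)}$ and $b=N^{o(1)}$, then $k\ge N^{-o(1)}\sqrt{\kappa_y}$.
\end{theorem}
\begin{proof}
Take $m=\lceil\sqrt{\log K}\rceil+1$, and let $t$ and $M$ be as in Theorem \ref{thm:tuned}. If $M>\min_rn_r$, then Assumption \ref{ass} gives $\psi^{-1}\le CM^2$, and the claim follows from $k\ge1$.

Otherwise, place $M$ blocks with side lengths $\lfloor n_r/M\rfloor$ along the main diagonal of the grid, with disjoint projections onto every axis. An entry of $\hat D$ can be non-zero only if its two multi-indices differ in at most one component. Hence $H_y$ couples only points that differ in at most two components. Points in distinct blocks differ in all $d+1\ge3$ components, so the blocks are uncoupled.

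By Lemma \ref{lem:basic}, we may take $\mu=CM^4$, and Lemma \ref{lem:green} gives $G_{\max}\le C/\kappa_y$. Since $N\ge M^3$, we have $N^{-1}\le2^{-m-2}M^{-1/2}$. Theorem \ref{thm:tuned} now yields
\[
k\ge c\,C^{-m}t^{-4}K^{-1/m}M^{-2}\sqrt{\kappa_y}.
\]
Substituting $M=2t^24^m$ and the value of $m$ completes the proof.
\end{proof}

\begin{remark}
As an example, consider any adaptive rule that starts \eqref{eq:pr} from a fixed $\sigma$, and doubles or halves it at most $r$ times in $k$ rounds. There are at most $(2k+1)^r$ possible schedules. By the proof of Proposition \textnormal{\ref{prop:upper}}, each has factor $2^r\sqrt\kappa$, since $(\sigma+\lambda)^2/\lambda$ varies by at most a factor $\kappa$ over the spectrum. For $r=O(\log N)$, Theorem \textnormal{\ref{thm:maintuned}} shows that every such rule needs $N^{-o(1)}\sqrt{\kappa_y}$ rounds to reduce the error by a factor $N$.
\end{remark}

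\section{Conclusions}\label{sec:concl}

In this paper, we studied methods for box-constrained quadratic programs that combine projections with linear algebra fixed in advance. Viewing such a method as a polynomial in the active set, we obtained lower bounds for every positive definite Hessian. For the fractional control problem of \cite{PPLG} on balanced grids, with a box on either variable, these bounds are sharp up to constants, uniformly in the mesh size and the regularization parameter. They show that slow worst-case outer convergence is a property of the whole class of methods. A robust solver must leave the class, for example by adapting its matrices to the active set or by constructing coarse obstacles. For state constraints with fixed $\gamma$, selecting among polynomially stable methods can give mesh independence only if the selection uses a number of bits that grows as a power of $N$.

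Our bounds concern the worst case over data and starting points, and a particular smooth instance may be solved faster. Three questions remain open. We do not know whether $\langle\tau^{-1}\rangle^{-1/2}$ is the true order when Assumption \ref{ass} fails. With boxes on both variables, we have proved only lower bounds. Finally, we do not expect the exponent of $b$ in Theorem \ref{thm:maintuned} to be optimal.

\end{document}
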